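# Sharp Rates for Optimal History-State Values in Asymmetric Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Asymmetric value-based methods for partially observable control train two models together: a history model with target $Q^*$, and a privileged history-state model with target $U^*$. The first target can be computed with error $O(\gamma^k)$ in $k$ iterations, and its initial value can be learned with error $O(n^{-1/2})$ from $n$ state-labeled transitions. However, no comparable rates are known for the second. In this work, we determine them. For every finite POMDP and almost every prior, the initial values of $U^*$ are obtained with errors $O(k^2\gamma^{\theta k})$ and $O(n^{-\theta/2}\log^2 n)$, where $\theta$ is an explicit function of the discount factor and the numbers of actions and observations. For every choice of these three parameters, neither exponent can be improved. When $\gamma\ge 1/|\mathcal A|$ we have $\theta=1/2$, so the sample complexity exponent of $U^*$ is $4$ rather than $2$, even with full access to the state. A five-state environment already requires $\varepsilon^{-3.97}$ samples at $\gamma=0.99$.

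## 1 INTRODUCTION

An agent trained in simulation can use the simulator's state during training, even if it must later act from observations alone. Baisero et al. [2022] brought this idea to value-based reinforcement learning (RL). Their methods, from *Asymmetric Policy Iteration* (API) and *Asymmetric Action-Value Iteration* (AAVI) to *Asymmetric DQN*, choose actions with a history model $Q$ and bootstrap from a history-state model $U$. The target of the latter is $U^*(h,s,a)$, the return of the optimal *partially observable* agent when the hidden state happens to be $s$.

However, the two targets behave differently. $Q^*$ is the value of a maximization problem, while $U^*$ depends on the maximizer. Two policies can earn almost the same on average and very different amounts in each hidden state. This is evident at a tie, but ties are exceptional, and one might expect $U^*$ to be as easy as $Q^*$ everywhere else. We therefore ask: **for a typical prior, how much harder is it to compute or learn $U^*$ than $Q^*$?**

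The answer is a single exponent. With $m\ge2$ actions, $q\ge1$ observations and discount $\gamma$, let

$$\theta \doteq \max\left\{\frac12,\ \frac{\log(q/\gamma)}{\log(mq^2/\gamma)}\right\}.\tag{1}$$

Then $\theta<1$, and $\theta=1/2$ exactly when $\gamma m\ge1$. We first prove that, for almost every prior, accuracy $\delta$ in expected return determines the initial history-state values to within about $\delta^\theta$. From this we derive rates for API, AAVI, and learning from samples. We then construct POMDPs which show that $\theta$ is optimal, both for AAVI and for every learning algorithm. The lower bounds hold for almost every prior and for all large $k$ and $n$. Finally, we exhibit the effect in an environment small enough to solve by hand.

## 2 RELATED WORK

In asymmetric RL, Pinto et al. [2018] use state-based critics, and Baisero and Amato [2022] introduce history-state critics. Baisero et al. [2022, Theorem 4.3] state that AAVI converges to $U^*$. Their argument takes the greedy policy to be exactly optimal after finitely many iterations, which would give the rate $\gamma^k$. Our Theorem 4.9 shows that this step can fail on the infinite space of histories. Lambrechts et al. [2025] bound the error of an asymmetric critic for a fixed policy. Lee et al. [2023] learn an $\varepsilon$-optimal policy from $\tilde O(\varepsilon^{-2})$ state-labeled episodes, Cai et al. [2024] also study computational efficiency, and Demirci et al. [2025] bound the sensitivity of optimal costs to the model. These results do not bound the error in $U^*$.

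In planning, history-state values are the $\alpha$-vectors of Smallwood and Sondik [1973], and the optimal ones are subgradients of a convex function of the belief. Square-root stability of subgradients at almost every point follows from Alexandrov [1939], and Chazal et al. [2010] give an integrated version. The upper bound with exponent $1/2$ is therefore classical in substance. Our contributions are the better exponent for $\gamma m<1$ and, chiefly, the matching lower bounds. Known obstacles to estimating nondifferentiable functionals [Hirano and Porter, 2012] arise at ties, whereas ours arise where the target is unique.

Our proofs borrow three further ideas. Counting linear pieces along a formula of sums and maxima appears in Hrubeš and Yehudayoff [2021]. Lemma 4.6 is a variant of the simulation of weighted automata by probabilistic ones [Turakainen, 1969], with a norm in the style of Rota and Strang [1960]; Balle et al. [2017] also connect weighted automata to unobservable MDPs. Section 5 uses the fact that a parabola is self-affine [see Bandt and Kravchenko, 2011].

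## 3 BACKGROUND

Section 3.1 fixes the control problem, and Section 3.2 the quantity to be estimated. Sections 3.3 and 3.4 describe the algorithms and the sampling model.

### 3.1 POMDPS

A POMDP has finite state, action and observation spaces $\mathcal S,\mathcal A,\mathcal O$, a kernel $P(s',o\mid s,a)$, rewards $|R(s,a)|\le1$, and a discount $\gamma\in(0,1)$. We write $m=|\mathcal A|\ge2$, $q=|\mathcal O|$ and $H=1/(1-\gamma)$. The initial state is drawn from a prior $b$ whose support is a given set $\mathcal S_0\subseteq\mathcal S$. *Almost every prior* refers to Lebesgue measure on the simplex over $\mathcal S_0$.

Histories are words over $\mathcal A\times\mathcal O$, and $\emptyset$ is the empty history. Policies are deterministic maps from histories to actions. Unless otherwise specified, norms are supremum norms. Implied constants may depend on the POMDP, the prior and the initialization.

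### 3.2 HISTORY-STATE VALUE FUNCTIONS

$U^\pi(h,s,a)$ is the expected return from history $h$ and state $s$ when the agent plays $a$ and then follows $\pi$. Its average over $s$ given $h$ is $Q^\pi(h,a)$. The optimal history value is $Q^*$, and $U^*$ denotes $U^\pi$ for a policy $\pi$ that is greedy for $Q^*$.

**Notation** Fix a first action $a$. The *root vector* of a function $U$ is $u=(U(\emptyset,s,a))_{s\in\mathcal S_0}$. We write $u^\pi,u^*,u_k$ for the root vectors of $U^\pi,U^*,U_k$. The set $\Gamma$ of all $u^\pi$ is compact, being a continuous image of the compact space of policies, and $Q^*(\emptyset,a)=\max_{u\in\Gamma}b\cdot u$. Let

$$\Gamma_\delta(b)\doteq\{u\in\Gamma: b\cdot u\ge Q^*(\emptyset,a)-\delta\},$$

so that $u^*\in\Gamma_0(b)$. At a later history $h$, $U^*(h,\cdot,a)$ is an optimal root vector for the prior $\Pr(\cdot\mid h)$. Our results thus describe $U^*$ at almost every belief.

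### 3.3 OPERATOR NOTATION

Let $B_\pi$ be the Bellman operator of $\pi$ and $B$ the Bellman optimality operator. Let $g(Q)$ be a greedy policy for $Q$, with any tie-breaking, and let $EU(h,a)=\mathbb E_{s\mid h}[U(h,s,a)]$. We ignore histories of probability zero. The two dynamic programming methods are

$$\text{API:}\qquad U_{k+1}=U^{\pi_k},\quad Q_{k+1}=EU_{k+1},\quad \pi_{k+1}=g(Q_{k+1}),$$

$$\text{AAVI:}\qquad U_{k+1}=B_{g(Q_k)}U_k,\quad Q_{k+1}=EU_{k+1}.$$

We use that $B_\pi$ and $B$ are $\gamma$-contractions, and that $EB_{g(Q)}U=BQ$ whenever $Q=EU$ [Baisero et al., 2022, Lemmas 3.1–3.3 and 4.2].

### 3.4 LEARNING WITH PRIVILEGED STATES

A *learner* knows everything except the kernel. It makes $n$ adaptively chosen queries $(s,a)$, sees a sample $(s',o)$ for each, and outputs an estimate of $u^*$. This includes learning from state-labeled trajectories. Two POMDPs are *$\eta$-close* if they differ only in their kernels, and by at most $\eta$ in $\ell_1$ norm in each row. We use Le Cam's method in the following form.

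**Lemma 3.1** (Two-Point Bound)**.** *Suppose each kernel row of $M_\eta$ has the form $\frac{1+\eta}2P^++\frac{1-\eta}2P^-$, for distributions $P^\pm$ that depend on the row but not on $\eta$. Let $\eta=1/(2\sqrt n)$. Then $M_\eta$ and $M_0$ are $n^{-1/2}$-close. If their optimal root vectors are more than $2\varepsilon$ apart, then on one of them the learner's error exceeds $\varepsilon$ with probability greater than $1/4$ (proof in Appendix A.1).*

## 4 RATES FOR OPTIMAL HISTORY-STATE VALUES

In Section 4.1 we compare near-optimal policies, and in Section 4.2 we turn the comparison into convergence rates. In Section 4.3 we construct hard POMDPs, from which Section 4.4 derives the matching lower bounds.

### 4.1 NEAR-OPTIMAL POLICIES

Fix distinct $s,s'\in\mathcal S_0$ and a line of priors $b(x)=b+x(e_s-e_{s'})$, with $x$ in a bounded open interval $I$. The function $v(x)=\max_{u\in\Gamma}b(x)\cdot u$ is convex. Each $u\in\Gamma$ gives an affine minorant of $v$ with slope $u(s)-u(s')$. We write $v'$ for the right derivative.

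**Definition 4.1** (Type)**.** A convex function $v$ on $I$ has *type* $(N,\Lambda)$ if $I$ can be partitioned into at most $N$ intervals over which the oscillations of $v'$ sum to at most $\Lambda$.

**Lemma 4.2** (Type of Optimal Values)**.** *For every $t\ge1$, the function $v$ above has type $\big((mq)^t,\ 4H\min\{1,\gamma m\}^t\big)$ (proof in Appendix A.2).*

**Lemma 4.3** (Near-Tangent Slopes)**.** *Let $v$ have type $(N,\Lambda)$, and let $\varepsilon>0$. For all $x$ outside a set of measure at most $4\varepsilon$ and all $\delta\ge0$, the slopes of the affine functions $\ell\le v$ with $\ell(x)\ge v(x)-\delta$ lie in an interval of length $2\delta N/\varepsilon+\Lambda/N$ (proof in Appendix A.3).*

**Theorem 4.4** (Stability)**.** *For every POMDP and almost every prior $b$,*

$$\operatorname{diam}\Gamma_\delta(b)=O\big(\delta^\theta\log^2(1/\delta)\big)\qquad\text{as }\delta\to0.$$

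*In particular, $u^*$ does not depend on the choice of optimal policy.*

*Proof.* Let $N=mq$ and $\sigma=\min\{1,\gamma m\}/N$. Equation (1) says that $\sigma=(\sigma/N)^\theta$. On a line as above, apply Lemmas 4.2 and 4.3 with $\varepsilon=t^{-2}$. By the Borel–Cantelli lemma, for almost every $x$ and all large $t$, the slopes of any two vectors in $\Gamma_\delta(b(x))$ differ by at most

$$2\delta N^tt^2+4H\sigma^t .$$

For the least $t$ with $(\sigma/N)^t\le\delta$, this is $O(\delta^\theta\log^2(1/\delta))$.

The largest such slope difference is upper semicontinuous in $b$ and monotone in $\delta$, so the priors where the estimate fails form a Borel set. By Fubini's theorem, this set is null for each pair $s,s'$. At the remaining priors, let $d$ be the difference of two vectors in $\Gamma_\delta(b)$. Every $|d(s)-d(s')|$ obeys the estimate, and $|b\cdot d|\le\delta$. Hence $\|d\|$ obeys it too. □

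### 4.2 UPPER BOUNDS

The *plug-in learner* spreads its queries evenly over all pairs $(s,a)$ and returns an optimal root vector of the empirical POMDP.

**Theorem 4.5** (Convergence Rates)**.** *For every POMDP $M$ and almost every prior:*

*(a) API and AAVI, from any bounded initialization, satisfy $\|u_k-u^*\|=O(k^2\gamma^{\theta k})$.*

*(b) With probability at least $0.99$, the plug-in learner has error $O(n^{-\theta/2}\log^2n)$. This holds uniformly over true POMDPs that are $n^{-1/2}$-close to $M$.*

*Proof.* (a) For AAVI, $Q_{k+1}=BQ_k$ for $k\ge1$, so $b\cdot u_k=Q^*(\emptyset,a)+O(\gamma^k)$. Let $\pi$ play $g(Q_{k-t})$ at histories of length $t$, for $1\le t\le k$. Unrolling the updates shows that $u_k$ is the vector of $k$-step returns of $\pi$, plus a terminal term of size at most $\gamma^k\|U_0\|$. Thus $\|u_k-u^\pi\|=O(\gamma^k)$ and $u^\pi\in\Gamma_{O(\gamma^k)}(b)$.

For API, policy improvement gives $BQ^{\pi_k}\le Q^{\pi_{k+1}}\le Q^*$, so $u_{k+1}=u^{\pi_k}\in\Gamma_{2H\gamma^k}(b)$. Theorem 4.4 applies in both cases.

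(b) By Chebyshev's inequality, the empirical POMDP is $O(n^{-1/2})$-close to $M$ with probability at least $0.99$. Passing to an $\eta$-close POMDP changes $B_\pi U^\pi$ by at most $H\eta$, and hence changes $U^\pi$ by at most $H^2\eta$, for every $\pi$. Its optimal root vectors therefore lie within $H^2\eta$ of the set $\Gamma_{2H^2\eta}(b)$ of $M$. Apply this to the true and the empirical POMDP, and use Theorem 4.4. □

The same arguments give errors $O(\gamma^k)$ and $O(n^{-1/2})$ for $Q^*(\emptyset,a)$.

### 4.3 A FORECASTING POMDP

We describe the hard POMDPs through their cumulative rewards. A function $F$ of histories is *rational* if there are vectors $\alpha,\omega$ and square matrices $W_{ao}$ such that

$$F(a_1o_1\cdots a_to_t)=\alpha^\top W_{a_1o_1}\cdots W_{a_to_t}\,\omega .$$

**Lemma 4.6** (Realization)**.** *Let $F_1,\dots,F_d$ be rational, with $F_i(\emptyset)=0$ and $|F_i(hao)-F_i(h)|=O(\lambda_0^{|h|})$ for some $\lambda_0\in(0,\gamma)$. There are a constant $\kappa>0$ and a finite POMDP, with i.i.d. uniform observations and designated states $s_1,\dots,s_d$, in which the expected $k$-step discounted return of any policy from $s_i$ is $\kappa\,\mathbb E[F_i(h_k)]$ (proof in Appendix A.4).*

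**Parameters** For a large integer $L$, define

$$\beta=\Big\lfloor\frac{m^{L-1}-10}{8}\Big\rfloor\ge2,\quad p=q^L,\quad w=\frac{\min\{1,\gamma^L\beta\}}2,\quad \mu=\frac w\beta,\quad N=\beta p,\quad \sigma=\frac\mu p .$$

Then $\mu\le1/4$ and $\mu<\gamma^L$. As $L\to\infty$, we have $\beta^{1/L}\to m$ and $w^{1/L}\to\min\{1,\gamma m\}$, so

$$\theta_L\doteq\frac{\log(1/\sigma)}{\log(N/\sigma)}\longrightarrow\theta .$$

An integer $D\ge2$ will be chosen later.

**Rounds** Divide the history into rounds of $L$ steps. The first action of each round is ignored. In round $t\ge1$, a fixed surjection decodes the other $L-1$ actions into a digit $d_t\in\{-2\beta-2,\dots,2\beta+2\}$ and a bit that may *flag* the round. The observations of the round are read as an integer $y_t\in\{0,\dots,p-1\}$.

Let $j$ be the first flagged round, provided that $y_1=\dots=y_j=0$, and let $j=\infty$ otherwise. If $j<\infty$, let $\tau$ be the next flagged round. Set $\tau=\infty$ if there is none or if $j=\infty$. Define

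$$c_t=\sum_{i\le t}d_i\beta^{-i},\qquad \phi_1=0,\quad \phi_{t+1}=\frac{y_t+\phi_t}p,\qquad \psi_t=\begin{cases}\frac12p^{\,j+1-t}&t=\tau,\\0&t\ne\tau.\end{cases}$$

The agent's *forecast* in round $t$ is $z_t=c_t+\beta^{-t}(\phi_t+\psi_t)$.

**Score** Let $S_x(z)=2xz-z^2=x^2-(x-z)^2$. An infinite history has score

$$G_x=\sum_{t\ge1}w^tS_x(z_t)-\mathbf 1\{j<\infty\}\Big(\rho_j+K\operatorname{pen}(\mu^{Dj},\mu^\tau)\Big),\tag{2}$$

where $\rho_j=p^{2j+2}(\sigma/N)^{Dj}$ and $\operatorname{pen}(y,z)=y-z+z\log(z/y)$. We use the conventions $\mu^\infty=0$ and $0\log0=0$.

The penalty vanishes when $\tau=Dj$. We fix $K$ so that

$$K\operatorname{pen}(\mu^{Dj},\mu^\tau)\ge\max\{\mu^{Dj},\mu^\tau\}\qquad\text{whenever }\tau\ne Dj.\tag{3}$$

Such a $K$ exists. As functions of $r=z/y$, the ratio $\operatorname{pen}/y$ is strictly decreasing on $[0,1]$ and the ratio $\operatorname{pen}/z$ is strictly increasing on $[1,\infty)$. Both vanish at $r=1$, and here $r\notin(\mu,1/\mu)$.

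Under uniform observations, $J_\pi(x)\doteq\mathbb E^\pi[G_x]$ is affine in $x$. Let $J_\pi'$ be its slope, and let $V(x)=\max_\pi J_\pi(x)$. In the POMDPs below, $\mathcal S_0=\{0,1\}$ and $x=b(1)$.

**Why This Score?** The agent forecasts its own prior on finer and finer randomly shifted grids. For the small fee $\rho_j$, it may buy an extra shift of one grid. The shift changes the slope of the value much more than the value itself. The penalty ties a purchase in round $j$ to the much finer grid of round $Dj$. Thus a tiny incentive to buy, barely weakened by discounting, can cause a large change of slope.

**Lemma 4.7** (Running Score)**.** *There are rational functions $F_x$, affine in $x$ and zero until the first round ends, such that $|F_x(h)-G_x|=O((T+1)\mu^T)$. The bound is uniform over $|x|\le2$, infinite histories, and their prefixes $h$ with $T$ complete rounds. The functions $\lambda^T\mu^j\mathbf 1\{j\le T\}$ and $\lambda^TF_x$ are also rational for every real $\lambda$ (proof in Appendix A.5).*

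**Lemma 4.8** (Separation)**.** *Let $\nu>0$ and $\theta''>\theta_L$. For a suitable $D$ and almost every $x\in(0,1)$, $V$ is differentiable at $x$ and the following holds for all small $\zeta>0$. If $\pi$ maximizes $J_\pi(x)+\zeta\,\mathbb E^\pi[\mu^j]$ to within $\zeta^{1+\nu}$, then $|J_\pi'-V'(x)|\ge\zeta^{\theta''}$ (proof in Appendix A.6).*

### 4.4 LOWER BOUNDS

In this section, fix any $\gamma\in(0,1)$, $m\ge2$, $q\ge1$ and $\theta'\in(\theta,1)$. Choose $L$ and $\theta''$ with $\theta_L<\theta''<\theta'$.

**Theorem 4.9** (AAVI Lower Bound)**.** *There is a POMDP with parameters $\gamma,m,q$ and two start states such that, for almost every prior, AAVI started from $U_0=0$, $Q_0=0$ satisfies $\|u_k-u^*\|\ge\gamma^{\theta'k}$ for all large $k$.*

*Proof.* Choose $\lambda\in(\mu,\gamma^L)$ with $\lambda^{\theta''}>\gamma^{L\theta'}$, and $\nu>0$ with $\lambda^{1+\nu}>\mu$. Take $D$ from Lemma 4.8. For $s\in\{0,1\}$, the rational function

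$$F_s+\lambda^T\mu^j\mathbf 1\{j\le T\}$$

has increments $O(\lambda^T)$. Lemma 4.6, with $\lambda_0=\lambda^{1/L}$, realizes it from a start state $s$. The second term vanishes in the limit, so $u^\pi(s)=\kappa J_\pi(s)$ and $u^*(1)-u^*(0)=\kappa V'(x)$.

Let $T=\lfloor k/L\rfloor$. Uniformly in $\pi$, the $k$-step return from $s$ is

$$\kappa\big(J_\pi(s)+\lambda^T\,\mathbb E^\pi[\mu^j]+O(T\mu^T)\big).$$

As in the proof of Theorem 4.5, $u_k$ is the vector of $k$-step returns of some policy $\pi$. This policy is optimal for horizon $k$, because $Q_k=B^k0$ and the first action is ignored. For large $k$, it therefore satisfies the hypothesis of Lemma 4.8 with $\zeta=\lambda^T$. Hence

$$2\|u_k-u^*\|\ge\kappa|J_\pi'-V'(x)|-O(T\mu^T)\ge\kappa\lambda^{T\theta''}-O(T\mu^T),$$

which exceeds $2\gamma^{\theta'k}$ for large $k$. □

**Theorem 4.10** (Sample Lower Bound)**.** *There is a POMDP $M_0$ with parameters $\gamma,m,q$ and two start states such that the following holds for almost every prior and all large $n$. Every learner has error above $n^{-\theta'/2}$ with probability greater than $1/4$ on some POMDP that is $n^{-1/2}$-close to $M_0$.*

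*Proof.* Take $D$ from Lemma 4.8 with $\nu=1$. Realize the four functions $F_s\pm\mu^j\mathbf 1\{j\le T\}$, for $s\in\{0,1\}$, from states $s^\pm$. These states have zero immediate reward.

Define $M_\eta$ by adding start states $0$ and $1$ with zero reward. The kernel rows of $s$ mix those of $s^\pm$ with weights $(1\pm\eta)/2$. In $M_\eta$,

$$u^\pi(s)=\kappa\big(J_\pi(s)+\eta\,\mathbb E^\pi[\mu^j]\big).$$

By Lemma 4.8 with $\zeta=\eta$, the optimal root vectors of $M_\eta$ and $M_0$ are at least $\kappa\eta^{\theta''}/2$ apart for small $\eta$. For $\eta=1/(2\sqrt n)$ and large $n$, this exceeds $2n^{-\theta'/2}$. Lemma 3.1 completes the proof. □

**Why Almost Every Prior?** The null set in Theorem 4.5 cannot be removed, even if we assume that $u^*$ is unique.

**Proposition 4.11** (Exceptional Priors)**.** *There is a POMDP with two start states in which AAVI, started from zero, behaves as follows. (a) For a dense set of priors, $u_k$ does not converge. (b) For every sequence $r_k\to0$, there is a dense set of priors at which $u^*$ is unique and $\|u_k-u^*\|\ge r_k$ infinitely often (proof in Appendix A.7).*

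**Limitations** (a) The exponent $\theta$ is a worst case over the number of states, and the hard POMDPs depend on $\theta'$. (b) For API we prove only the upper bound. (c) The lower bounds concern the accuracy of $U$. They do not imply that the greedy policy performs poorly.

## 5 A FIVE-STATE ENVIRONMENT

The POMDPs of Section 4.3 are large. For $\gamma$ near $1$, five states give almost the same statistical bound.

**Environment** Let $\gamma>1/2$. There are two actions $a\in\{+1,-1\}$ and one observation. The states $X_+,X_-,Z$ are *live*, and the states $I_+,I_-$ are *idle*. The POMDP $M_\eta$ is defined as follows.

- The rewards are $R(X_\pm,a)=R(I_\pm,a)=\pm a$ and $R(Z,a)=0$.
- A live state stays live with probability $1/(2\gamma)$. In that case $X_\pm$ do not move, while $Z$ stays at $Z$ or moves to $X_{-a}$ with equal probability.
- In all other cases, the next state is $I_\pm$ with probability $(1\pm\eta)/2$.

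We fix the first action $a_0=+1$ and consider the open set of full-support priors for which $x\doteq(b(X_+)-b(X_-))/b(Z)$ lies in $(0,1)$.

### 5.1 RESULTS AND DISCUSSION

**Theorem 5.1** (Five-State Lower Bound)**.** *For almost every such prior, there is a constant $C>0$ such that the following holds for all large $n$. On $M_0$ or on $M_{1/(2\sqrt n)}$, every learner has error above*

$$C\,n^{-1/(4+2\log_2\gamma)}/\log^2n$$

*with probability greater than $1/4$.*

*Proof.* A policy is a sequence $(a_t)_{t\ge0}$. Let $c_t=\sum_{i<t}a_i2^{-i-1}$. The limit $c$ of this sequence can take any value in $[0,1]$, and $u^\pi(X_+)-u^\pi(X_-)=4c$.

At time $t$, $\Pr(X_+)-\Pr(X_-)=(2\gamma)^{-t}b(Z)(x-c_t)$. The live states therefore contribute

$$2b(Z)\sum_{t\ge0}(c_{t+1}-c_t)(x-c_t)=b(Z)\big(2xc-c^2+\tfrac13\big)$$

to the return. Up to a constant, the whole return is

$$-b(Z)(x-c)^2+\eta\sum_{t\ge1}\gamma^t\iota_ta_t .$$

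Here $\iota_t$ is the probability of being idle at time $t$. It does not depend on the policy, and $\iota_t\ge\iota\doteq1-1/(2\gamma)$. For $\eta=0$, an optimal policy has $c=x$.

For $\eta>0$, let $T$ be the least positive integer with $3\cdot4^{-T}<2\eta\iota\gamma^T$. Consider an optimal policy with $|c-x|\le2^{-T}$. Suppose $a_t=-1$ for some $t\ge T$. Changing this action raises $c$ by $2^{-t}$, which costs at most $3\cdot2^{-T-t}$ and gains at least $2\eta\iota\gamma^t$. Since $\gamma>1/2$, the gain is larger, a contradiction. So $a_t=+1$ for all $t\ge T$, and $c\in2^{-T}\mathbb Z$.

It follows that every optimal policy has $|c-x|\ge\operatorname{dist}(x,2^{-T}\mathbb Z)$. By the Borel–Cantelli lemma, this is at least $2^{-T}/T^2$ for almost every $x$ and all large $T$. Finally, $2^{-T}=\Theta(\eta^{1/\log_2(4\gamma)})$, and Lemma 3.1 applies. □

At $\gamma=0.99$, the sample complexity exponent $4+2\log_2\gamma$ exceeds $3.97$. For irrational $x$, the optimal action sequence of $M_0$ is unique, so no tie is involved. Instead, the optimal policy keeps steering the belief toward closer decisions, and a small model error changes some of them.

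## 6 CONCLUSIONS

Asymmetric value-based RL pursues two targets, and the privileged one is harder. For almost every prior, an error $\delta$ in expected return allows an error of about $\delta^\theta$ in the optimal history-state values. The exponent is sharp for AAVI and for learning from state-labeled samples. For $\gamma\ge1/2$, it means up to twice as many iterations and a sample complexity exponent of $4$ in place of $2$. A history-state model may therefore still be changing well after its policy is nearly optimal. Open questions include the exact exponent for a fixed number of states, a matching lower bound for API, and the rate when the kernel and rewards are typical as well as the prior.

## A PROOFS

### A.1 PROOF OF LEMMA 3.1 (TWO-POINT BOUND)

*Proof.* Corresponding rows differ by $\frac\eta2(P^+-P^-)$, whose $\ell_1$ norm is at most $\eta$. By data processing, their KL divergence is at most that of a coin with heads probability $(1+\eta)/2$ from a fair coin, which is at most $\eta^2$.

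By the chain rule, the learner's two transcripts have divergence at most $n\eta^2=1/4$. By Pinsker's inequality, their total variation distance is below $1/2$. The two success events are disjoint, so the two success probabilities sum to less than $3/2$. □

### A.2 PROOF OF LEMMA 4.2 (TYPE OF OPTIMAL VALUES)

*Proof.* Suppose finitely many convex functions have types $(N_i,\Lambda_i)$. We claim that their sum and their maximum both have type $(\sum N_i,\sum\Lambda_i)$.

For the sum, take the common refinement of the partitions. Refining a partition does not increase the total oscillation of a monotone function.

For the maximum, the right derivative at each point equals that of one of the functions. Its range is therefore covered by $\sum N_i$ closed intervals of total length at most $\sum\Lambda_i$. Partition $I$ into the preimages of the connected components of their union. These preimages are intervals, because the derivative is monotone.

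Now let $\Pr_x(h,z)$ be the probability, under the prior $b(x)$, that playing the actions of $h$ produces its observations and ends in state $z$. Let $V^\pi(z)$ be the return of $\pi$ started afresh in $z$, and define

$$v_h(x)=\gamma^{|h|}\max_\pi\sum_z{\Pr}_x(h,z)\,V^\pi(z).$$

These functions are convex and satisfy

$$v_h(x)=\max_{a'}\Big[\gamma^{|h|}\sum_z{\Pr}_x(h,z)R(z,a')+\sum_ov_{ha'o}(x)\Big].$$

The function $v$ is the bracket at $h=\emptyset$, $a'=a$. The reward terms are affine in $x$ and do not affect types.

For $|h|=t$, the function $v_h$ has Lipschitz constant at most $\gamma^tH(\Pr(h\mid s)+\Pr(h\mid s'))$. There are $(mq)^t$ such histories, and $\sum_{|h|=t}\Pr(h\mid s)=m^t$. By the claim, $v$ has type $((mq)^t,4H(\gamma m)^t)$. It also has type $(1,4H)$, since its slopes lie in $[-2H,2H]$. □

### A.3 PROOF OF LEMMA 4.3 (NEAR-TANGENT SLOPES)

*Proof.* Let $r=\varepsilon/N$. Discard the points $x$ for which $[x-r,x+r]$ is not contained in one interval of the partition. They have measure at most $2rN=2\varepsilon$.

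On an interval with endpoints $y$ and $z\ge y+2r$,

$$\int_{y+r}^{z-r}\big(v'(x+r)-v'(x-r)\big)\,dx=\int_{z-2r}^{z}v'-\int_y^{y+2r}v' .$$

This is at most $2r$ times the oscillation of $v'$ on the interval, so these integrals sum to at most $2r\Lambda$. By Markov's inequality, $v'(x+r)-v'(x-r)\le\Lambda/N$ outside a further set of measure $2\varepsilon$.

Comparing $\ell$ with $v$ at $x$ and $x\pm r$ shows that its slope lies in $[v'(x-r)-\delta/r,\ v'(x+r)+\delta/r]$. □

### A.4 PROOF OF LEMMA 4.6 (REALIZATION)

*Proof.* On nonempty histories, define $f_i(hao)=F_i(hao)-F_i(h)$. For any function $f$ on nonempty histories, write $f^{h}(h')=f(hh')$. Each $f_i^{h}$ depends linearly on the row vector obtained by multiplying $\alpha^\top$ by the matrices of $h$. Hence all the $f_i^h$ span a finite-dimensional space, which is closed under $f\mapsto f^{ao}$.

On this space,

$$\|f\|_*=\sup_{h\ne\emptyset}|f(h)|\,\lambda_0^{1-|h|}$$

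is a finite norm, and $\|f^{ao}\|_*\le\lambda_0\|f\|_*$. Choose $\kappa>0$ with $\|\kappa f_i\|_*\le1$ for all $i$. Let $\mathcal S$ be a finite subset of the unit ball that contains each $s_i\doteq\kappa f_i$, and whose convex hull contains the ball of radius $\lambda_0/\gamma<1$.

In state $f$, action $a$ earns $R(f,a)=q^{-1}\sum_of(ao)\in[-1,1]$. The observation $o$ is drawn uniformly. The next state is then drawn from a distribution on $\mathcal S$ with mean $f^{ao}/\gamma$, which exists by the choice of $\mathcal S$.

Each observation is independent of the earlier states. By induction, the mean of the state at time $t$, given the start $s_i$ and the history $h_t$, is $\gamma^{-t}\kappa f_i^{h_t}$. The expected discounted reward at time $t$ is therefore $\kappa\,\mathbb E[f_i(h_{t+1})]$. The sum over $t<k$ telescopes. □

### A.5 PROOF OF LEMMA 4.7 (RUNNING SCORE)

*Proof.* For a history with $T$ complete rounds, define

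$$\begin{aligned}F_x={}&\sum_{t\le T}w^tS_x(z_t)+\frac{w^{T+1}}{1-w}S_x(c_T)-\mathbf 1\{j\le T\}\big(\rho_j+K\mu^{Dj}\big)\\&-\mathbf 1\{\tau\le T\}\,K\mu^\tau\big((\tau-Dj)\log\mu-1\big).\end{aligned}$$

All $c_t$ and $z_t$ are bounded, and $|z_t-c_T|=O(\beta^{-T})$ for $t>T$. So the first two terms differ from the series in Equation (2) by $O(w^T\beta^{-T})=O(\mu^T)$.

Next, $\rho_j\le\mu^{Dj}$ because $Dj\ge j+1$. If $j>T$, the omitted third term is therefore $O(\mu^T)$. If $T<\tau<\infty$, the omitted last term is $O(\tau\mu^\tau)=O((T+1)\mu^T)$, because $j<\tau$. This proves the error bound.

For rationality, consider a finite automaton with finitely many real registers. At each letter, the registers undergo an affine map determined by the letter and the automaton's state. Their monomials of bounded degree then also undergo affine maps. These monomials, and running sums of polynomials in the registers, can thus be added as further registers. Any polynomial in the registers, with coefficients depending on the state, is rational: use one copy of the vector of monomials for each state of the automaton.

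Here the automaton stores the current round, whether all earlier $y_t$ were zero, and the number of flags so far, capped at two. The registers hold $T$, $c_T$, $\phi_{T+1}$, the required powers $r^T$ of fixed constants $r$, and copies of these frozen at round $j$. Every function in the lemma has the form just described. □

### A.6 PROOF OF LEMMA 4.8 (SEPARATION)

*Proof.* For $i\in\{1,2,\dots,\infty\}$, let $\Pi_i$ be the set of policies whose first flag along the all-zero observation sequence is in round $i$. For finite $i$, let $\mathcal E_i$ be the event $y_1=\dots=y_i=0$, which has probability $p^{-i}$.

Under a policy in $\Pi_i$, we have $j=i$ on $\mathcal E_i$ and $j=\infty$ otherwise. Under a policy in $\Pi_\infty$, always $j=\infty$. Hence $\mathbb E^\pi[\mu^j]=\sigma^i$ on $\Pi_i$. Let $V_i(x)=\sup_{\pi\in\Pi_i}J_\pi(x)$, and write $\langle y\rangle=\operatorname{dist}(y,\mathbb Z)$.

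**Step 1: The best policy in each class.** Since $c_t\in\beta^{-t}\mathbb Z$,

$$S_x(z_t)\le x^2-\beta^{-2t}\langle\beta^tx-\phi_t-\psi_t\rangle^2.\tag{4}$$

A policy that flags predetermined rounds knows $\phi_t$ and $\psi_t$ when round $t$ begins. It attains equality by taking $c_t$ to be a point of $\beta^{-t}\mathbb Z$ nearest to $x-\beta^{-t}(\phi_t+\psi_t)$. These choices satisfy $|x-c_t|\le2\beta^{-t}$, as does $c_0=0$, so they need only digits with $|d_t|\le2\beta+2$. Thus

$$V_\infty(x)=\sum_{t\ge1}w^t\big(x^2-\beta^{-2t}\,\mathbb E\langle\beta^tx-\phi_t\rangle^2\big).$$

On $\mathcal E_i$, a second flag in round $\tau$ changes the weighted bound from Equation (4) by at most $w^\tau\beta^{-2\tau}/4\le\mu^\tau/4$. By Equation (3), the choice $\tau=Di$ is best along every observation sequence.

Put $t=Di$ and $n_i=p^{\,t-1-i}$. Given $\mathcal E_i$, the shift $\phi_t$ is uniform on $\{0,\dots,n_i-1\}/n_i$, and $\psi_t=1/(2n_i)$. Writing $\Phi_n(y)=n^{-1}\sum_{l=0}^{n-1}\langle y-l/n\rangle^2$, we obtain

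$$V_i=V_\infty+p^{-i}(f_i-\rho_i),\qquad f_i(x)=w^t\beta^{-2t}\Big[\Phi_{n_i}(\beta^tx)-\Phi_{n_i}\Big(\beta^tx-\frac1{2n_i}\Big)\Big].\tag{5}$$

**Step 2: Regularity.** By Step 1, each $V_i$ is a constant plus a sum over rounds $t$ of convex piecewise linear functions. The $t$-th function is $w^t$ times an average of maxima of $S_x(z)$ over shifted grids. Its kinks lie in $\frac12N^{-t}\mathbb Z$, and on $(0,1)$ its slopes lie in $[-w^t,3w^t]$.

So $V_i$ is differentiable at every irrational $x$. Since $w\le1/2$, it also has type $(2N^t,4w^t)$ for every $t$.

Apply Lemma 4.3 with $\varepsilon=t^{-3}$ to $V_1,\dots,V_t$. The excluded sets have total measure at most $4t^{-2}$. By the Borel–Cantelli lemma, the following holds for almost every $x$, all large $t$, all $i\le t$, and all $\pi\in\Pi_i$:

$$J_\pi(x)\ge V_i(x)-\delta\quad\Longrightarrow\quad|J_\pi'-V_i'(x)|\le4\delta N^tt^3+2\sigma^t.\tag{6}$$

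**Step 3: The shift changes the slope more than the value.** The functions $\Phi_n(y)$ and $n^{-2}\langle ny+(1-n)/2\rangle^2$ are continuous and periodic. Both have second derivative $2$, apart from slope jumps of $-2/n$ at the points of $\frac12+\mathbb Z/n$. So they differ by a constant.

The function $\langle y\rangle^2-\langle y-\frac12\rangle^2$ has absolute value at most $1/4$, and slope $\pm1$ away from $\frac12\mathbb Z$. Since $\rho_i=w^{Di}\beta^{-2Di}n_i^{-2}$, Equation (5) gives, for irrational $x$,

$$|f_i(x)|\le\rho_i/4,\qquad |V_i'(x)-V_\infty'(x)|=p^{-i}\mu^{Di}/n_i=p\,\sigma^{Di}.\tag{7}$$

The first bound holds for all $x$. It implies $V_i<V_\infty$ for finite $i$, so $V=V_\infty$.

**Step 4: The bonus buys the shift.** Let $A=D\log(N/\sigma)-\log(p^2/\mu)$, so that $\rho_i/\mu^i=p^2e^{-Ai}$. Let $\vartheta=D\log(1/\sigma)/A$. As $D\to\infty$, we have $A\to\infty$ and $\vartheta\to\theta_L$. Fix $D$ such that

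$$A>\log(N/\sigma),\qquad \frac{\log(1/\sigma)}A<\nu,\qquad \vartheta<\min\{\theta'',(1+\nu)\theta_L\}.$$

Let $i_0$ be the least $i$ with $\rho_i\le\zeta\mu^i/4$. Then $i_0=\log(1/\zeta)/A+O(1)$ as $\zeta\to0$. Hence $\zeta^\nu=o(\sigma^{i_0})$ and $\sigma^{Di_0}=\Theta(\zeta^\vartheta)$.

By Equations (5) and (7), the objective $J_\pi(x)+\zeta\mathbb E^\pi[\mu^j]$ reaches at least $V(x)+\frac{11}{16}\zeta\sigma^{i_0}$ on $\Pi_{i_0}$. On $\Pi_i$ with $i_0<i\le\infty$, it is at most $V(x)+\frac14\zeta\sigma^{i_0}$, because $\sigma\le1/4$. For small $\zeta$, a policy $\pi$ as in the lemma therefore lies in some $\Pi_i$ with $i\le i_0$.

The bonus is constant on $\Pi_i$, so $J_\pi(x)\ge V_i(x)-\delta$ with $\delta=\zeta^{1+\nu}$. Take the least $t$ with $(\sigma/N)^t\le\delta$. Since $A>\log(N/\sigma)$, we have $t\ge i_0$ for small $\zeta$. Equation (6) then gives

$$|J_\pi'-V_i'(x)|=O\big(\delta^{\theta_L}\log^3(1/\delta)\big)=o(\zeta^\vartheta).$$

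By Equation (7), $|V_i'(x)-V'(x)|\ge\sigma^{Di_0}=\Theta(\zeta^\vartheta)$. Since $\vartheta<\theta''$, the triangle inequality gives $|J_\pi'-V'(x)|\ge\zeta^{\theta''}$ for small $\zeta$. □

### A.7 PROOF OF PROPOSITION 4.11 (EXCEPTIONAL PRIORS)

*Proof.* Use the score of Section 4.3 with any $D\ge2$, and fix $\lambda\in(\mu,\gamma^L)$. By Steps 1–3 of Appendix A.6, $V=V_\infty$ is differentiable at irrational points. Its kinks are dense, because its summands are convex and the $t$-th has kinks at spacing at most $\beta^{-t}$.

For $s\in\{0,1\}$, realize $F_s+(-\lambda)^T(F_1-F_0)$ from a start state $s$. This is possible by Lemmas 4.6 and 4.7. The infinite-horizon returns are $\kappa J_\pi(s)$. With $T=\lfloor k/L\rfloor$, the $k$-step return at prior $x$ is

$$\kappa J_\pi\big(x+(-\lambda)^T\big)+O(T\mu^T).$$

The policy $\pi$ whose $k$-step returns form $u_k$ maximizes this quantity, and $u_k(1)-u_k(0)=\kappa J_\pi'+o(1)$.

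Let $x_0\in(0,1)$ be a kink, with left and right derivatives $V'_-(x_0)<V'_+(x_0)$, and suppose $|x-x_0|<\lambda^T/2$. For large even $T$, the point $y=x+\lambda^T$ lies in $(x_0+\lambda^T/2,1)$. Since $J_\pi(x_0)\le V(x_0)$,

$$J_\pi'\ge\frac{V(y)-O(T\mu^T)-V(x_0)}{y-x_0}\ge V_+'(x_0)-o(1),$$

uniformly in $x$. For large odd $T$, the symmetric argument gives $J_\pi'\le V_-'(x_0)+o(1)$. Taking $x=x_0$ proves (a).

For (b), let $k=LT$ with $T$ large and even, and let $x\in(x_0-\lambda^T/2,x_0)$ be irrational. Then $u^*$ is unique and $V'(x)\le V_-'(x_0)$, so

$$\|u_k-u^*\|\ge\frac\kappa4\big(V_+'(x_0)-V_-'(x_0)\big)\ge r_k .$$

For each $T_0$, take the union of these intervals over all kinks $x_0$ and all even $T\ge T_0$ that are large enough for $x_0$. This union is open and dense in $(0,1)$. By Baire's theorem, the irrational points that lie in all these unions are dense. □
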